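# SURROGATE DISTRIBUTIONS IN MIN–MAX STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

In the news vendor problem, the worst expected cost over a set of demand distributions is the expected cost under one distribution, for all order quantities at once. We ask which other losses $\psi(x-\omega)$, $x,\omega\in\mathbb R^n$, have this property, up to an additive constant. For uniformly continuous coercive losses, centered at a minimizer, we give a complete answer. The property holds if and only if $n=1$ and, away from the origin, the Fourier transform of $-\psi$ is the reciprocal of the characteristic exponent of a Lévy process. It is enough to test sets of at most three distributions. The admissible losses include increasing concave power costs, with different coefficients and exponents for overage and underage. Among convex coercive losses of arbitrary growth, only the news vendor loss is admissible.

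Keywords: Stochastic programming; Min–max optimization; News vendor problem; Lévy process; Lower envelope principle

## 1 INTRODUCTION

In many problems of inventory, location and estimation, the cost of a decision $x\in\mathbb R^n$ is a function $\psi(x-\omega)$ of its deviation from a random vector $\omega$. Write $g_\mu(x):=\mathbb E_\mu[\psi(x-\omega)]$. If the distribution of $\omega$ is only known to belong to a set $\mathcal A$, one is led to the problem

$$\min_{x\in S}\Big\{f(x):=\sup_{\mu\in\mathcal A}g_\mu(x)\Big\};\tag{1.1}$$

see [7] for a survey. Shapiro and Kleywegt [13] showed that, under convexity and regularity assumptions, a solution of such a problem also solves an expected value problem. In general the distribution in that problem changes with the feasible set and with the prices. They noticed, however, that in the news vendor problem one distribution reproduces the whole function $f$, and so serves for all prices [13, Section 3.1].

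We ask which losses share this feature. That is, for which $\psi$ does every set $\mathcal A$ with finite $f$ admit a distribution $\bar\mu$ and a constant $c$ such that

$$f(x)=g_{\bar\mu}(x)+c\quad\text{for all }x\in\mathbb R^n\,?\tag{1.2}$$

We call $\bar\mu$ a *surrogate* of $\mathcal A$. It need not belong to the convex hull of $\mathcal A$. A min–max decision maker and a Bayesian with beliefs $\bar\mu$ make the same choices for every feasible set and every additional deterministic cost.

We answer the question for uniformly continuous coercive $\psi$ with a minimum at the origin (Theorem 4.1). Surrogates always exist if and only if $n=1$ and $\hat\psi=-1/\Psi$ away from the origin, where $\Psi$ is the characteristic exponent of a Lévy process. Thus the admissible losses are potential kernels of such processes, and the news vendor loss corresponds to Brownian motion. There are many others, for example $\log(1+|x|)$ and

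$$a_+(x^+)^{\beta_+}+a_-(x^-)^{\beta_-},\qquad a_\pm>0,\quad 0<\beta_\pm\le1.$$

Concavity on each side of the origin is not sufficient. We also show, without uniform continuity, that the news vendor loss is the only convex coercive example in any dimension (Proposition 5.3). Losses that are neither convex nor uniformly continuous are not treated, and neither are noncoercive ones.

The news vendor case is closely related to the lattice structure of the increasing convex order on the line [4,10]. Mao, Wang and Wu [9] use suprema in this order, and in the usual stochastic order, as robust models. They characterize, within large classes, the risk measures for which this agrees with worst-case evaluation. There the order is fixed and the criterion varies. Here the loss, and with it the order, is the unknown.

The closest earlier results belong to potential theory, where (1.2) is a form of the lower envelope principle for the kernel $-\psi$. That principle was related to the domination principle by Choquet and Deny [2] on finite sets. Kishi [6] did so for positive kernels, with the representing measure carried by a prescribed compact set. The relation between the semi-complete maximum principle for real kernels and Markov semigroups was studied by Itô [3] and Suzuki [14]. Potential kernels of recurrent Lévy processes are studied in [15].

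Our use of balayage and resolvents follows this classical theory, although we give the proofs. The main new step is in Propositions 3.1–3.3. There the triangle inequality and the maximum principle are derived from (1.2) alone, with no assumption of symmetry, of uniqueness of $\bar\mu$, or on its support.

## 2 SURROGATE DISTRIBUTIONS

In Sections 2–4 we assume that $\psi:\mathbb R^n\to\mathbb R$ satisfies the following conditions.

(A1) The function $\psi$ is uniformly continuous.

(A2) $\psi(x)\to\infty$ as $|x|\to\infty$, and $\min\psi=\psi(0)=0$.

The second part of (A2) is a normalization. Translating $\psi$ or adding a constant to it does not affect (1.2).

Denote $D_tu(x):=u(x+t)-u(x)$, and similarly $D_t\mu:=\mu*\delta_{-t}-\mu$ for measures. By (A1) each $D_t\psi$ is bounded, and

$$\psi^\#(t):=\sup_xD_t\psi(x)$$

satisfies $\psi(t)\le\psi^\#(t)\le C(1+|t|)$. Let $\mathcal P$ be the set of Borel probability measures $\mu$ with $g_\mu(0)<\infty$. For these measures $g_\mu=\psi*\mu$ is finite and uniformly continuous. We also write $g_\tau:=\psi*\tau$ for signed measures $\tau$.

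*Definition 2.1* A probability measure $\bar\mu$ is a *surrogate* of a nonempty set $\mathcal A$ if the max-function $f$ is finite and (1.2) holds for some $c\in\mathbb R$.

For an arbitrary probability measure $\mu$ put

$$V_\mu(x):=\int[\psi(x-\omega)-\psi(-\omega)]\,\mu(d\omega).\tag{2.1}$$

The integrand is bounded and continuous in $\omega$. We have $D_tV_\mu=(D_t\psi)*\mu$, and $V_\mu=g_\mu-g_\mu(0)$ if $\mu\in\mathcal P$. Assumption (A2) and Prohorov's theorem give the following.

LEMMA 2.1 *If $\mu_j\in\mathcal P$ and $g_{\mu_j}(0)\le C$ for all $j$, then a subsequence converges weakly to some $\mu\in\mathcal P$ with $g_\mu(0)\le C$. Along this subsequence $V_{\mu_j}\to V_\mu$ pointwise.*

The next lemma controls additive constants.

LEMMA 2.2 *Let $\mu$ be a probability measure with $\int[\psi^\#(-\omega)-\psi(-\omega)]\,\mu(d\omega)<\infty$. If $V_\mu+C\ge g_\nu$ for some $\nu\in\mathcal P$, then $g_\mu(0)\le C$.*

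*Proof* By (A2), among the translates of $[0,j]^n$ there is one, $Q_j$, over which the integral of $\psi$ is least. Let $M_j(\omega)$ be the average of $D_{-\omega}\psi$ over $Q_j$. Then

$$0\le M_j(\omega)\le\psi^\#(-\omega).$$

The sum $M_j(\omega)+M_j(-\omega)$ is the average of $D_\omega\psi(x)-D_\omega\psi(x-\omega)$. It tends to zero because $D_\omega\psi$ is bounded. Hence $M_j(\omega)\to0$.

Subtracting $\psi$ from the assumed inequality and averaging over $Q_j$, we obtain

$$\int[\psi(-\omega)-M_j(\omega)]\,\mu(d\omega)\le C-\int M_j\,d\nu\le C.$$

The integrands have the integrable lower bound $\psi(-\omega)-\psi^\#(-\omega)$, so Fatou's lemma applies. ■

We use the Fourier transform $\hat\mu(\xi)=\int e^{-i\xi\cdot\omega}\mu(d\omega)$, extended to tempered distributions. A continuous function $\Psi$ is a *Lévy exponent* if for every $s>0$ there is a probability measure $P_s$ with $\hat P_s=e^{-s\Psi}$. These are the functions given by the Lévy–Khintchine formula [1, Chapter I]. We shall prove that the following conditions are equivalent.

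(B) Every nonempty set $\mathcal A\subset\mathcal P$ with at most three elements has a surrogate.

(C) $n=1$, and there is a Lévy exponent $\Psi$, vanishing only at $0$, such that $\hat\psi=-1/\Psi$ on $\mathbb R\setminus\{0\}$.

## 3 NECESSARY CONDITIONS

Throughout this section we assume (A1), (A2) and (B). Let $\mathcal E$ be the linear space of functions $g_\tau+c$, where $c\in\mathbb R$ and $\tau$ is a finite signed measure of total mass zero with $g_{|\tau|}(0)<\infty$. We denote by $\tau^-$ the negative part of $\tau$, and by $\tau\{y\}$ its mass at the point $y$.

PROPOSITION 3.1 *The following holds.*

(i) *A function $u=g_\tau+c\in\mathcal E$ determines the measure $Lu:=\tau$.*

(ii) *For $\mu,\nu\in\mathcal P$ and $s\in\mathbb R$, the function $w:=\max\{g_\mu+s,g_\nu\}$ has the form $g_\lambda+c$ with $\lambda\in\mathcal P$.*

(iii) *If $u\in\mathcal E$, then $u^+\in\mathcal E$ and $L(u^+)\ge-(Lu)^-$.*

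*Proof* We begin with (ii). For $s=0$ it is contained in (B). Otherwise we may choose the sign of $s$ by interchanging $\mu$ and $\nu$. There are two cases.

Suppose first that every pair of distributions has a surrogate with $c=0$, and let $s>0$. Take $|z_j|\to\infty$ and put $p_j:=s/\psi(-z_j)$ and $\mu_j:=(1-p_j)\mu+p_j\delta_{z_j}$. Since $\psi$ has bounded increments, $g_{\mu_j}\to g_\mu+s$ pointwise. Write $\max\{g_{\mu_j},g_\nu\}=g_{\lambda_j}$. Lemma 2.1 gives $w-w(0)=V_\lambda$ with $\lambda\in\mathcal P$, as required.

In the other case there are $\sigma_1,\sigma_2,\sigma_3\in\mathcal P$ and $c_0\ne0$ with $\max\{g_{\sigma_1},g_{\sigma_2}\}=g_{\sigma_3}+c_0$. Let $s=\theta c_0$ with $\theta>0$. Then

$$w+\theta g_{\sigma_3}=\max\{g_{\mu+\theta\sigma_1},\ g_{\mu+\theta\sigma_2},\ g_{\nu+\theta\sigma_3}\}.$$

Dividing by $1+\theta$ and using (B), we get

$$w=g_\lambda+c,\qquad\lambda(\mathbb R^n)=1,\qquad\lambda\ge-\theta\sigma_3.\tag{3.1}$$

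We show below that $\lambda\ge0$.

In both cases $(g_\mu+s-g_\nu)^+=w-g_\nu\in\mathcal E$, so $\mathcal E$ is a vector lattice. Its bounded elements form a vector lattice $\mathcal E_b$ containing the constants. This lattice separates points. Indeed, if $x\ne y$, then by (A2) there is a zero $z$ of $\psi$ with $\psi(z+x-y)>0$. The function $u:=\psi(\cdot-y+z)-\psi(\cdot-x)$ satisfies $u(x)>0\ge u(y)$. By the Stone–Weierstrass theorem on balls and truncation, every bounded continuous function is a bounded pointwise limit of elements of $\mathcal E_b$.

Now let $g_\sigma\in\mathcal E$ be constant, where $\sigma$ has mass zero. For $u=g_\tau+c\in\mathcal E_b$ we have

$$D_t(u*\sigma)=(D_t\psi)*\sigma*\tau=0.$$

Thus $u*\sigma$ is constant. Averaging over large cubes shows that the constant is zero. Hence $\int u(-\omega)\,\sigma(d\omega)=0$ for all $u\in\mathcal E_b$, and so $\sigma=0$. This proves (i).

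By (i), the measure $\lambda$ in (3.1) is determined by $w$. We may translate $\sigma_1,\sigma_2,\sigma_3$ by a common vector $z$, so $\lambda\ge-\theta\sigma_3*\delta_z$ for all $z$. Letting $|z|\to\infty$ gives $\lambda\ge0$, which completes (ii).

Assertion (iii) is trivial if $Lu=0$. Otherwise write the Jordan decomposition of $Lu$ as $\theta\mu-\theta\nu$ with $\mu,\nu\in\mathcal P$. Then $u^+=\theta(w-g_\nu)$ for a suitable $s$, and $L(u^+)=\theta\lambda-\theta\nu\ge-\theta\nu$. ■

*Remark 3.1* We shall use two consequences of (iii).

(a) Let $u\in\mathcal E$ be nonconstant and positive somewhere, and let $(Lu)^-$ be concentrated at $y$. Then $L(u^+)\{y\}<0$. Indeed, $u^+$ is nonconstant, so $L(u^+)$ is a nonzero measure of mass zero, and it is nonnegative off $y$.

(b) Let $u,v\in\mathcal E$ be nonnegative, with $uv\equiv0$ and $Lv\{y\}<0$. Then $Lu\{y\}\ge0$. Indeed, $u=(u-Mv)^+$ for every $M>0$, and $L(u-Mv)\{y\}\ge0$ for large $M$.

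PROPOSITION 3.2 *We have $\psi^\#=\psi$, that is, $\psi(x+y)\le\psi(x)+\psi(y)$ for all $x,y$.*

*Proof* For a finite nonnegative measure $\nu$ with $g_\nu(0)<\infty$, put

$$k_\nu:=g_\nu-\nu(\mathbb R^n)\psi\in\mathcal E,\qquad N(\nu):=\sup k_\nu.$$

Then $N(\nu)\ge k_\nu(0)\ge0$, and $N(\nu)=\infty$ is allowed. We claim that

$$N(\nu_1+\nu_2)\ge N(\nu_1)+N(\nu_2).\tag{3.2}$$

This is clear if one of the functions $k_{\nu_i}$ is constant. Otherwise take real numbers $s_i<N(\nu_i)$ and put $u_i:=(k_{\nu_i}-s_i)^+$. By Remark 3.1(a), $Lu_i\{0\}<0$ for $i=1,2$. By Remark 3.1(b), the functions $u_1$ and $u_2$ are positive at a common point. At that point $k_{\nu_1+\nu_2}>s_1+s_2$, and (3.2) follows.

Partition $\mathbb R^n$ into unit cubes $B_i$, and let $K$ bound the oscillation of $\psi$ on all unit cubes. For $\omega\in B_i$ we have $k_{\nu|B_i}\ge\nu(B_i)(D_{-\omega}\psi-K)$. Hence

$$N(\nu|B_i)\ge\nu(B_i)\Big(\sup_{\omega\in B_i}\psi^\#(-\omega)-K\Big).$$

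Apply (3.2) to finitely many cubes, use $N\ge0$ for the remainder, and let the number of cubes grow. This gives

$$\int\psi^\#(-\omega)\,\nu(d\omega)\le N(\nu)+K\nu(\mathbb R^n).\tag{3.3}$$

Let $t_1=0,t_2,\dots$ be dense in $\mathbb R^n$, and put

$$w_j(x):=\max_{i\le j}[\psi(x+t_i)-\psi(t_i)].$$

Since $w_j(0)=0$, repeated use of Proposition 3.1(ii) gives $w_j=V_{\lambda_j}$ with $\lambda_j\in\mathcal P$. The difference $w_j-\psi$ is bounded and nonnegative. So $N(\lambda_j)<\infty$, and by (3.3) Lemma 2.2 applies with $C=0$ and $\nu=\delta_0$. It yields $g_{\lambda_j}(0)=0$.

Since $w_j\uparrow\psi^\#$, Lemma 2.1 gives $\lambda\in\mathcal P$ with $g_\lambda(0)=0$ and $V_\lambda=\psi^\#$. The integrand in (2.1) is continuous and at most $\psi^\#(x)$. Therefore every $\omega$ in the support of $\lambda$ satisfies $\psi(-\omega)=0$ and

$$\psi(x-\omega)=\psi^\#(x)\ge\psi(x)\quad\text{for all }x.$$

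It follows that $\psi(k\omega)$ is nonincreasing in $k\in\mathbb N$. By (A2), $\omega=0$, and hence $\psi^\#=\psi$. ■

Subadditivity and (A2) imply that $\psi(x)>0$ for $x\neq0$. Also,

$$g_\nu(x)\le g_\nu(y)+\psi(x-y),\qquad\nu\in\mathcal P.\tag{3.4}$$

We can now derive the semi-complete maximum principle and the balayage principle.

PROPOSITION 3.3 (i) *If $u\in\mathcal E$ is nonconstant and $(Lu)^-$ has finite support, then $u$ attains its supremum on that support.*

(ii) *Let $\nu\in\mathcal P$ and let $S$ be nonempty and closed. Then there are $\lambda\in\mathcal P$ supported in $S$ and $c\ge0$ such that $g_\lambda+c\ge g_\nu$, with equality on $S$.*

*Proof* (i) We may assume that $u=g_\nu-g_\mu$, where $\mu,\nu\in\mathcal P$ and $\mu=(Lu)^-$ has finite support $F$. Let $s:=\max_Fu$. If $F$ is a single point, then $u\le s$ by (3.4). Otherwise, for $\varepsilon>0$ and $y\in F$, put

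$$w:=(u-s-\varepsilon)^+,\qquad v:=(g_\mu-g_{\delta_y}-g_\mu(y)+\varepsilon)^+.$$

Since $v(y)=\varepsilon$ and $\mu\ne\delta_y$, Remark 3.1(a) gives $Lv\{y\}<0$. If $v(x)>0$, then (3.4) shows that $u(x)<u(y)+\varepsilon$. Thus $wv\equiv0$, and $Lw\{y\}\ge0$ by Remark 3.1(b).

This holds for all $y\in F$, while $Lw\ge-\mu$. Hence $Lw\ge0$, and so $Lw=0$. Therefore $w$ is constant. It vanishes on $F$, so $u\le s+\varepsilon$ everywhere.

(ii) For a finite nonempty set $F$, the functions $u\in\mathcal E$ with $Lu$ supported in $F$ form a space of dimension $|F|$. By (i), applied to $\pm u$, restriction to $F$ is injective on this space. So each $w\in\mathbb R^F$ has a unique extension $u$ in the space, and we put $\Lambda_Fw:=Lu$. Fix $y_0\in F$. Then

$$\lambda_F(\nu):=\delta_{y_0}+\Lambda_F\big((g_\nu-g_{\delta_{y_0}})|_F\big)$$

is the unique signed measure $\lambda$ of mass one on $F$ for which $g_\lambda-g_\nu$ is constant on $F$.

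We claim that $\lambda_F(\nu)\ge0$. Since $\lambda_F(\nu)=\int\lambda_F(\delta_z)\,\nu(dz)$, it suffices to take $\nu=\delta_z$. The case $z\in F$ is trivial, so let $z\notin F$ and $E:=F\cup\{z\}$. For $y\in F$, the function $\mathbf 1_z-\varepsilon\mathbf 1_y$ has its only minimum over $E$ at $y$. By (i), applied to the negative of its extension, $\Lambda_E(\mathbf 1_z-\varepsilon\mathbf 1_y)\{y\}>0$. Letting $\varepsilon\to0$, we see that $\Lambda_E\mathbf 1_z$ is nonnegative on $F$. It is nonzero and has mass zero, so it equals $\theta(\lambda-\delta_z)$ with $\theta>0$ and $\lambda$ a probability measure on $F$. Since $\mathbf 1_z$ vanishes on $F$, we have $\lambda=\lambda_F(\delta_z)$. This proves the claim.

Now let finite sets $F_j\ni y_0$ increase to a dense subset of $S$. Put $\lambda_j:=\lambda_{F_j}(\nu)$, and choose $c_j$ so that $g_{\lambda_j}+c_j=g_\nu$ on $F_j$. By (i), $g_{\lambda_j}+c_j\ge g_\nu$ everywhere, and then $c_j\ge0$ by Lemma 2.2. By (3.4),

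$$g_{\lambda_j}(0)\le g_\nu(y_0)+\psi(-y_0).$$

So Lemma 2.1 applies. Along a subsequence, the functions

$$g_{\lambda_j}+c_j=V_{\lambda_j}-V_{\lambda_j}(y_0)+g_\nu(y_0)$$

converge to some $g_\lambda+c$ with $\lambda\in\mathcal P$ supported in $S$. The limit dominates $g_\nu$ and, by continuity, equals it on $S$. Finally, $c\ge0$ by Lemma 2.2. ■

PROPOSITION 3.4 *Condition* (C) *holds.*

*Proof* Apply Proposition 3.3(ii) to $\delta_0$ and the set $\{|x|\ge\varepsilon\}$, where $0<\varepsilon<1$. We obtain $\nu_\varepsilon\in\mathcal P$ supported in this set, and $c_\varepsilon\ge0$, such that

$$G_\varepsilon:=g_{\nu_\varepsilon}+c_\varepsilon-\psi$$

is nonnegative and vanishes for $|x|\ge\varepsilon$. Moreover, $G_\varepsilon(0)\ge g_{\nu_\varepsilon}(0)>0$. By (3.4), $G_\varepsilon(x)-G_\varepsilon(y)\le\psi(x-y)+\psi(y-x)$, so $\max G_\varepsilon\to0$ as $\varepsilon\to0$. Therefore

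$$0<\gamma_\varepsilon:=\int G_\varepsilon\,dx=o(\varepsilon^n).\tag{3.5}$$

Put $\rho_\varepsilon:=G_\varepsilon/\gamma_\varepsilon$ and $\Psi_\varepsilon:=(1-\hat\nu_\varepsilon)/\gamma_\varepsilon$. We have

$$D_tG_\varepsilon=(D_t\psi)*(\nu_\varepsilon-\delta_0),\tag{3.6}$$

so the integrable function $(D_tG_\varepsilon)*(\nu_{\varepsilon'}-\delta_0)$ is symmetric in $\varepsilon,\varepsilon'$. Taking Fourier transforms, for all $t$, gives

$$\Psi_\varepsilon\hat\rho_{\varepsilon'}=\Psi_{\varepsilon'}\hat\rho_\varepsilon.$$

Since $\hat\rho_\varepsilon\to1$ locally uniformly, $\Psi_\varepsilon$ converges locally uniformly to a continuous function $\Psi$, and $\Psi_\varepsilon=\Psi\hat\rho_\varepsilon$. Each $\Psi_\varepsilon$ is the exponent of a compound Poisson process. By Lévy's continuity theorem, $\Psi$ is a Lévy exponent.

Integrating $\operatorname{Re}(1-\hat\nu_\varepsilon)\le\gamma_\varepsilon|\Psi|$ over the unit ball, we get

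$$\varepsilon^2\le\int\min\{|\omega|^2,1\}\,\nu_\varepsilon(d\omega)\le C\gamma_\varepsilon.\tag{3.7}$$

Together with (3.5), this forces $n=1$.

Suppose that $\Psi(\xi_0)=0$ for some $\xi_0\ne0$. Then $\hat\nu_\varepsilon(\xi_0)=1$, so every $\nu_\varepsilon$ is concentrated on the nonzero multiples of $2\pi/\xi_0$. The integral in (3.7) is then bounded away from zero, a contradiction.

Finally, let $\hat\eta$ be smooth with compact support in $\mathbb R\setminus\{0\}$. For small $\varepsilon$, the function $1-\hat\nu_\varepsilon=\Psi\hat G_\varepsilon$ has no zero on that support. By Wiener's lemma there is $k\in L^1$ with $k*(\delta_0-\nu_\varepsilon)=\eta$. By (3.6), $\eta*D_t\psi=-k*D_tG_\varepsilon$, and hence

$$(e^{it\xi}-1)\hat\eta\,\hat\psi=-(e^{it\xi}-1)\hat\eta/\Psi.$$

Since $t$ and $\eta$ are arbitrary, (C) follows. ■

The restriction $n=1$ reflects the fact that hitting a prescribed point is essentially a one-dimensional phenomenon for Lévy processes; see Kesten [5].

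## 4 SUFFICIENT CONDITIONS

We now assume (A1), (A2) and (C). For $q>0$ define

$$R_q:=\int_0^\infty e^{-qs}P_s\,ds,\qquad\pi_q:=qR_q.$$

Then $\pi_q$ is a probability measure and $\hat\pi_q=q/(q+\Psi)$.

For a finite measure $\sigma$, the transform of $(D_t\psi)*\sigma$ equals $-(e^{it\xi}-1)\hat\sigma/\Psi$ away from the origin. To see this, convolve with a function $\eta$ as in the last proof. Then $\eta*D_t\psi$ is the inverse transform of a continuous function with compact support, and Fubini's theorem applies.

LEMMA 4.1 *The function $\psi$ is subadditive. The measure $R_q$ has a continuous density $r_q\le r_q(0)$ that vanishes at infinity, and*

$$\psi*\pi_q=\psi+r_q.\tag{4.1}$$

*As $q\to0$, we have $r_q(0)\to\infty$ and $r_q(x)/r_q(0)\to1$ for every $x$.*

*Proof* The transform of $(D_t\psi)*(\pi_q-\delta_0)-D_tR_q$ vanishes away from the origin, so this distribution is a polynomial. Its averages over intervals tend to zero uniformly as their length grows, so it is zero. Thus $V_{\pi_q}-\psi-R_q$ is a constant distribution. It follows that $R_q$ has a uniformly continuous density $r_q$, and

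$$\psi=h_q+V_{\pi_q},\qquad h_q:=r_q(0)-r_q.\tag{4.2}$$

Being integrable and uniformly continuous, $r_q$ vanishes at infinity.

Let $\varphi$ be continuous with compact support, and put $v:=r_q*\varphi$. Then

$$v-e^{-qs}P_s*v=\int_0^se^{-qs'}P_{s'}*\varphi\,ds'.$$

If $\sup v>0$, the supremum is attained at some $x$. Dividing by $s$ and letting $s\to0$ gives $\varphi(x)\ge qv(x)>0$. Take $\varphi=\zeta-\theta\zeta(\cdot+t)$, where $\theta\in\{0,1\}$ and $\zeta$ is a probability density whose support shrinks to $0$. In the limit,

$$r_q(x)-\theta r_q(x+t)\le\max\{0,\ r_q(0)-\theta r_q(t)\}.$$

For $\theta=0$ this says that $r_q\le r_q(0)$. For $\theta=1$ it then says that $h_q$ is subadditive.

Next, in the total variation norm,

$$\lim_{k\to\infty}\|D_t\pi_q^{*k}\|=0,\qquad\lim_{q\to0}\|D_t\pi_q\|=0.\tag{4.3}$$

Indeed, $\pi_q$ dominates a positive multiple of a uniform distribution $U$ on an interval. The densities of $U^{*m}$ are unimodal and tend to zero uniformly, so $\|D_tU^{*m}\|\to0$. The first limit follows by binomial expansion. The second follows from the first and the identity $\pi_q=\sum_{k\ge1}q(1-q)^{k-1}\pi_1^{*k}$ for $q<1$. By (4.3), in both limits the mass of every bounded set tends to zero.

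We now have, as $q\to0$,

$$|V_{\pi_q}(x+t)-V_{\pi_q}(x)-V_{\pi_q}(t)|\le\|D_t\psi\|_\infty\|D_x\pi_q\|\to0.\tag{4.4}$$

By (4.2), $\psi$ is subadditive. In particular, the integrability condition of Lemma 2.2 holds for every probability measure.

Since $V_{\pi_q}+r_q(0)=\psi+r_q\ge\psi$, that lemma gives $c:=r_q(0)-g_{\pi_q}(0)\ge0$. Iterating the identity $\psi*\pi_q=\psi+r_q-c$, we obtain

$$0\le\psi*\pi_q^{*k}(0)=\sum_{i=0}^{k-1}r_q*\pi_q^{*i}(0)-kc.$$

The terms of the sum tend to zero. Hence $c=0$, which proves (4.1). By (A2), $r_q(0)=g_{\pi_q}(0)\to\infty$ as $q\to0$.

Finally, subadditivity gives

$$0\le\psi(x)+\psi(-\omega)-\psi(x-\omega)\le\min\{\psi(x)+\psi(-x),\ \psi(\omega)+\psi(-\omega)\}.\tag{4.5}$$

By (4.2), $0\le h_q(x)\le\psi(x)+\psi(-x)$, and so $r_q(x)/r_q(0)\to1$. ■

It is no harder to allow a penalty $\alpha:\mathcal A\to\mathbb R$, that is, to consider

$$f(x):=\sup_{\mu\in\mathcal A}\,[g_\mu(x)-\alpha(\mu)],\qquad\emptyset\ne\mathcal A\subset\mathcal P.\tag{4.6}$$

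For example, $\alpha(\mu)=\min g_\mu$ gives the min–max regret problem.

PROPOSITION 4.1 *If $f$ is given by* (4.6) *and $f(0)<\infty$, then $f=g_{\bar\mu}+c$ for a unique $\bar\mu\in\mathcal P$ and a constant $c$.*

*Proof* Let $u$ be any function of the form (4.6) with $u(0)<\infty$. It is bounded below, and $u(x+t)\le u(x)+\psi(t)$ by subadditivity. By (4.1), $g_\mu*\pi_q\ge g_\mu$ for each $\mu$, and hence $u*\pi_q\ge u$. Thus

$$m_q^u:=q(u*\pi_q-u)$$

is nonnegative, bounded and continuous. The measure $q(\pi_q-\delta_0)*\pi_p$ is symmetric in $p,q$, as its transform shows. Therefore

$$m_q^u*\pi_p=m_p^u*\pi_q.\tag{4.7}$$

All convolutions here converge absolutely, by (4.1) and the bound $|u|\le\psi+C$.

Let $u\le v$ be two such functions. By (4.7),

$$m_q^u*r_p=(u*\pi_p-u)*\pi_q\le m_q^v*r_p+(v-u)*\pi_q.$$

Evaluate at $0$, divide by $r_p(0)$, and let $p\to0$. Lemma 4.1 and Fatou's lemma give $\int m_q^u\le\int m_q^v$.

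If $u$ is $g_\nu$ plus a constant, then $m_q^u=q\,r_q*\nu$ has integral one. For a fixed $\nu\in\mathcal A$ we have

$$g_\nu-\alpha(\nu)\le f\le\psi+f(0).\tag{4.8}$$

Consequently $m_q:=m_q^f$ is a probability density. By (4.7), its transform converges to the continuous function $(1+\Psi)\hat m_1$ as $q\to\infty$. So $m_q$ converges weakly to a probability measure $\bar\mu$, and $m_1=r_1*\bar\mu$.

Put $w:=f-V_{\bar\mu}$. The function $D_tw$ is bounded, and

$$(D_tw)*(\pi_1-\delta_0)=D_tm_1-(D_tr_1)*\bar\mu=0.$$

Thus $D_tw=(D_tw)*\pi_1^{*k}$ for all $k$, and $D_tw$ is constant by (4.3). Since $w$ is continuous, it is affine.

By (4.5) and dominated convergence, $V_\mu(x)=\psi(x)+o(|x|)$ as $|x|\to\infty$, for every probability measure $\mu$. By (4.8), $f$ satisfies the same estimate. Hence $w$ is constant, and $f=V_{\bar\mu}+f(0)$. Now (4.8) and Lemma 2.2 show that $\bar\mu\in\mathcal P$.

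Any representation $f=g_{\bar\mu}+c$ implies $m_1=r_1*\bar\mu$. This determines $\bar\mu$, because $\hat r_1$ has no zeros. ■

Propositions 3.3, 3.4 and 4.1 together give our main result.

THEOREM 4.1 *Suppose that $\psi:\mathbb R^n\to\mathbb R$ satisfies* (A1) *and* (A2)*. Then the following statements are equivalent.*

(a) *Every nonempty set of at most three distributions in $\mathcal P$ has a surrogate.*

(b) *Every function $f$ of the form* (4.6) *with $f(0)<\infty$ equals $g_{\bar\mu}+c$ for some $\bar\mu\in\mathcal P$ and $c\in\mathbb R$.*

(c) *$n=1$, and $\hat\psi=-1/\Psi$ on $\mathbb R\setminus\{0\}$ for a Lévy exponent $\Psi$ that vanishes only at $0$.*

*In that case $\bar\mu$ is unique, and its characteristic function equals $-\Psi\hat f$ away from the origin. Moreover, for every nonempty closed set $S$ there is a distribution $\lambda\in\mathcal P$ supported in $S$ such that $f-g_\lambda$ is constant on $S$.*

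For instance, if only nonnegative orders are feasible, the min–max objective is reproduced on the feasible set, up to a constant, by a distribution of nonnegative demand.

*Remark 4.1* The constant cannot be omitted in general. For $\psi(x)=|x|$ and $\mathcal A=\{\delta_{-1},\delta_1\}$ we have $f=\psi+1$. However, $c=0$ if (c) holds, $\psi(x)=o(|x|)$ at infinity, $\alpha=0$, and the members of $\mathcal A$ are supported in a common bounded set. The two problems then have the same optimal values as well.

To prove this, note that $(D_t\psi)*\pi_1^{*k}-D_t\psi$ vanishes at infinity by (4.1). By (4.3), so does $D_sD_t\psi$, and hence so does $kD_t\psi-D_{kt}\psi$. Since $|D_{kt}\psi|\le\psi(kt)+\psi(-kt)=o(k)$, it follows that $D_t\psi$ vanishes at infinity. By (A1) this is uniform for bounded $t$, so $f-\psi$ vanishes at infinity. The average of $f-\psi$ over the interval $Q_j$ of Lemma 2.2 is $c+\int M_j\,d\bar\mu$, which tends to $c$ by dominated convergence. Thus $c=0$.

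## 5 EXAMPLES AND DISCUSSION

We call a loss *admissible* if it satisfies (A1), (A2) and the equivalent conditions of Theorem 4.1.

### 5.1 The News Vendor Problem with Concave Costs

The cost in [13, Section 3.1] is $-ax+(x-\omega)^+=\psi(x-\omega)-a\omega$, where $\psi(x)=(1-a)x^++ax^-$. For $0<a<1$ and distributions with finite means, this is the case $\alpha(\mu)=a\,\mathbb E_\mu[\omega]$ of (4.6). Here $\Psi(\xi)=\xi^2$, and Theorem 4.1 gives $\bar\mu=f''$, the distribution found in [13].

Economies of scale lead to concave costs. Consider

$$\psi(x)=H_+(x^+)+H_-(x^-),\qquad H_\pm(y)=a_\pm y+\int_{(0,\infty)}(1-e^{-sy})\,\sigma_\pm(ds),\tag{5.1}$$

where $a_\pm\ge0$ and $\sigma_\pm$ are nonnegative measures that integrate $\min\{1,s\}$. The functions $H_\pm$ are the Bernstein functions vanishing at zero. They include $\log(1+y)$ and $y^\beta$ for $0<\beta\le1$.

PROPOSITION 5.1 *If $H_+$ and $H_-$ are unbounded, then the loss* (5.1) *is admissible.*

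*Proof* Assumptions (A1) and (A2) clearly hold. Transforming $\psi'$, we obtain for $\xi\ne0$

$$-\xi\hat\psi(\xi)=\Theta(\xi):=\frac{a_++a_-}{\xi}+\int\frac{s\,\sigma_+(ds)}{\xi-is}+\int\frac{s\,\sigma_-(ds)}{\xi+is}.$$

The function $\Theta$ is holomorphic with positive real part in the half-plane $\operatorname{Re}\xi>0$. Put $\Psi(\xi):=\xi/\Theta(\xi)$. For real $\xi\ne0$,

$$\operatorname{Re}\frac1{\Psi(\xi)}=\frac{a_++a_-}{\xi^2}+\int\frac{s}{s^2+\xi^2}\,(\sigma_++\sigma_-)(ds).$$

This tends to infinity as $\xi\to0$, because $a_+>0$ or $\sigma_+((0,1))=\infty$. So $\Psi$ is continuous on $\mathbb R$ with $\Psi(0)=0$.

We use the following result [8, Theorem 3.3], which goes back to Rogers [11]. Let $\Psi$ be continuous on $\mathbb R$ with $\Psi(-\xi)=\overline{\Psi(\xi)}$. If $\Psi$ extends holomorphically to $\operatorname{Re}\xi>0$ with $\operatorname{Re}(\Psi(\xi)/\xi)\ge0$, then it is the exponent of a Lévy process killed at rate $\Psi(0)$. Our function satisfies these hypotheses with killing rate zero, and (C) follows. ■

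As an example, let $\psi(x)=|x|+\kappa(1-e^{-|x|})$ and $\mathcal A=\{\delta_{-b},\delta_b\}$, with $\kappa,b>0$. Up to a constant, $f(x)=|x|+\kappa e^{-b}(1-e^{-|x|})$. The characteristic function of the surrogate is therefore

$$\frac{1+(1+\kappa e^{-b})\xi^2}{1+(1+\kappa)\xi^2}.$$

So $\bar\mu$ has an atom of mass $(1+\kappa e^{-b})/(1+\kappa)$ at zero, and the remaining mass has a Laplace distribution with scale $\sqrt{1+\kappa}$. Two scenarios thus produce a surrogate with unbounded support.

Concavity alone is not sufficient. For $\psi(x)=|x|+\min\{|x|,1\}$ we have $-1/\hat\psi(\xi)=\xi^2/(4-2\cos\xi)$. For a Lévy exponent, $\Psi(\xi)/\xi^2$ has a limit at infinity [1, Chapter I]. Hence this loss is not admissible.

### 5.2 Symmetric Losses

For even losses the admissible class can be listed explicitly.

PROPOSITION 5.2 *The even admissible losses are exactly the functions*

$$\psi(x)=\frac1\pi\int_0^\infty\frac{1-\cos x\xi}{\Psi(\xi)}\,d\xi,\qquad x\in\mathbb R,\tag{5.2}$$

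*where $\Psi$ is a real Lévy exponent with $\int_0^1d\xi/\Psi=\infty$ and $\int_1^\infty d\xi/\Psi<\infty$.*

*Proof* Let $\psi$ be even and admissible. Then $\Psi$ is real and nonnegative. The continuous integrable function $r_q$ has a nonnegative transform, so Fourier inversion applies. Thus $h_q$ is given by (5.2) with $q+\Psi$ in place of $\Psi$. Since $V_{\pi_q}$ is even, (4.4) with $t=-x$ shows that $V_{\pi_q}\to0$ as $q\to0$. Now (4.2) and monotone convergence give (5.2). Integrating (5.2) over $x\in[0,1]$ gives $\int_1^\infty d\xi/\Psi<\infty$. The other condition follows because $\psi$ is unbounded.

Conversely, let $\Psi$ be as stated. It has no zero other than $0$, since otherwise it would be periodic and hence bounded. By the Lévy–Khintchine formula, $\Psi(\xi)/\xi^2$ is bounded away from zero near the origin. So (5.2) defines a continuous function, which is coercive by the Riemann–Lebesgue lemma.

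Since $1/(q+\Psi)$ is integrable, $R_q$ has a uniformly continuous density. This is all that was used in Lemma 4.1 to show that $h_q$ is subadditive. As $h_q\uparrow\psi$, the function $\psi$ is subadditive, and hence uniformly continuous. Passing to the limit in $\hat h_q=-1/(q+\Psi)$, $\xi\ne0$, gives (C). ■

### 5.3 Convex Losses

Under the convexity assumption of [13], condition (A1) can be dropped.

PROPOSITION 5.3 *Let $\psi:\mathbb R^n\to\mathbb R$ be convex and satisfy* (A2)*. Every nonempty finite set of finitely supported distributions has a surrogate if and only if $n=1$ and $\psi(x)=a_+x^++a_-x^-$ with $a_\pm>0$.*

*Proof* Sufficiency is contained in Proposition 5.1. For necessity, note that (1.2) and monotone convergence give, for the directional derivatives,

$$f'(x;d)=\int\psi'(x-\omega;d)\,\bar\mu(d\omega).\tag{5.3}$$

Suppose that $n\ge2$. By almost everywhere differentiability and Fubini's theorem in polar coordinates, there is $l>0$ such that the points of differentiability of $\psi$ are dense in $\{\psi=l\}$. At these points the gradients are bounded and satisfy $\nabla\psi(z)\cdot z\ge l$. So every nonzero vector has a positive inner product with one of these gradients. In particular, the convex hull of the gradients has nonempty interior.

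Let $\Delta$ be any $n$-dimensional simplex in this convex hull. By mixing Dirac measures we obtain finitely supported $\mu_0,\dots,\mu_n$ such that $g_{\mu_i}(0)=l$ and the gradients $\nabla g_{\mu_i}(0)$ are the vertices of $\Delta$. For this set of distributions, $f'(0;\cdot)$ is the support function $s_\Delta$ of $\Delta$.

Restricting the integral (5.3), with $x=0$, to any Borel set gives the support function of a Minkowski summand of $\Delta$. The summands of a simplex are points and positive homothetic copies of it [12, Section 3.2]. Thus all these integrals lie in the finite dimensional space spanned by $s_\Delta$ and the linear functions. Therefore so does $\psi'(-\omega;\cdot)$, for $\bar\mu$-almost every $\omega$. These functions cannot all be linear, so some subdifferential $\partial\psi(z)$ is a positive homothetic copy of $\Delta$.

Subdifferentials at different points have disjoint interiors, so only countably many are $n$-dimensional. But for $n\ge2$ there are uncountably many pairwise nonhomothetic choices of $\Delta$. This contradiction shows that $n=1$.

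Let $J_u(x):=u'(x+)-u'(x-)$. Let $Z$ be the countable set $\{J_\psi>0\}$, and let $\Gamma$ be the additive group it generates. There are arbitrarily large levels $l$ for which the two solutions $a<b$ of $\psi=l$ lie outside $\Gamma$. Take $\mathcal A=\{\delta_{-a},\delta_{-b}\}$. Then $f(x)=\psi(x+a)$ for $x\le0$ and $f(x)=\psi(x+b)$ for $x\ge0$. Hence $J_f$ vanishes on $\Gamma\setminus\{0\}$, while

$$J_f(0)=\psi'(b+)-\psi'(a-)>0.$$

By (5.3), $J_f=J_\psi*\bar\mu$. So $\bar\mu\{-z\}>0$ for some $z\in Z$, and then $J_f(z'-z)>0$ for every $z'\in Z$. It follows that $Z=\{z\}$, and therefore

$$\psi'(b+)-\psi'(a-)\le J_\psi(z).$$

Letting $l\to\infty$, we see that $\psi$ is affine on each side of $z$. By (A2), $z=0$ and $\psi$ has the stated form. ■

In particular, surrogates fail to exist for some finite sets of distributions in the multi-item news vendor problem with positive overage and underage costs. The same is true of facility location with any norm in dimension two or more.
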